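\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\av}{av}

\title{The Hessian of wide DNNs throughout training:\\ a short proof by change of measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jacot, Gabriel and Hongler determined the limiting moments of the Hessian of the loss of a wide DNN along gradient flow. We give a short, self-contained proof of their theorem. The network is analysed only at initialization. Liouville's formula then shows that what is negligible at initialization stays negligible during training, with no perturbation estimate for the layers. The proof uses three derivatives of the non-linearity instead of four, and it lets the widths grow at arbitrary relative rates. This covers the case of equal widths, which they had conjectured.
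\end{abstract}

\section{Introduction}

A wide deep neural network (DNN) trained by gradient flow behaves like a kernel method for the Neural Tangent Kernel (NTK) \citep{ntk}. The curvature of its loss also has a limit: \citet{jgh} computed all the moments of the Hessian, at every time of training, from the NTK and four further kernels.

Such results are usually proved in two steps. A kernel is first shown to converge at initialization, where the layers are independent. Training destroys this independence, so one then bounds the motion of the weights and neurons and propagates these bounds through the formula for the kernel \citep{ntk,lee,arora}. For the Hessian, many tensors are involved, and each of them requires both steps.

Can the second step be done once for all quantities, without looking inside the network? We show that it can, because the density of the trained parameters is governed by the trace of the Hessian itself.

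\subsection{Contributions}

We prove the main theorem of \citet{jgh}, uniformly on bounded time intervals. The argument has three parts.
\begin{itemize}
\item One induction on the depth gives all the kernels at initialization. It also shows that the Hessian of each output has vanishing operator norm (Proposition \ref{prop:init}).
\item One change of variables carries these facts over to training (Proposition \ref{prop:transfer}). Gradient flow distorts the Gaussian measure at a rate which is asymptotically bounded by a variable with Gaussian tails, whatever the number of parameters.
\item The statements about the moments follow by linear algebra.
\end{itemize}
No result about neural networks is assumed, and the convergence and constancy of the NTK are proved along the way. Beyond elementary probability and the basic theory of differential equations, we use Wick's formula for four Gaussian variables, Liouville's formula and Gr\"onwall's inequality.

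\subsection{Related works}

The proof of \citet{jgh} starts from the NTK theorem of \citet{ntk} and adds five inductions on the depth, each with its own stability argument during training. Three of them establish the vanishing of auxiliary tensors $\Omega$, $\Gamma$ and $\Psi$, the last through a recursion with thirty terms. We need neither these three recursions nor the stability arguments. The limiting kernels, and the idea of computing them layer by layer, are theirs.

\citet{lzb} showed that the Hessian of the output has a small operator norm on balls of fixed radius around the initialization. We take from them the idea of working with this norm. Their bound could replace the study of $\Omega$, $\Gamma$ and $\Psi$, but it gives neither the first two moments nor their evolution. We only need the operator norm at the initial point, where a fourth moment controls it. \citet{dyer} relate the moments of the Hessian to those of the NTK by Feynman diagrams, relying on a conjecture for deep networks with general non-linearities.

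At initialization we combine conditional Gaussianity with a law of large numbers over exchangeable neurons, as \citet{hanin} does for the network function; see also \citet{matthews}. The principle that a flow with exponentially integrable Gaussian divergence leaves the Gaussian measure quasi-invariant goes back to \citet{cruzeiro}; see also \citet{af}. Proposition \ref{prop:transfer} is an asymptotic variant of it. \citet{clerico} apply Liouville's formula to gradient flow to obtain generalization bounds, and use the results of \citet{jgh} to estimate the change of density for wide networks. We argue in the opposite direction, from the density to the theorem.

\section{Setup}

The network has layers $0,\dots,L$ of widths $n_0,\dots,n_L$. Its pre-activations on an input $x\in\R^{n_0}$ are
\[
z^{(1)}(x)=\frac{1}{\sqrt{n_0}}W^{(0)}x+\beta b^{(0)},\qquad
z^{(\ell+1)}(x)=\frac{1}{\sqrt{n_\ell}}W^{(\ell)}\sigma\big(z^{(\ell)}(x)\big)+\beta b^{(\ell)}.
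\]
The weights and biases form a vector $\theta\in\R^P$, whose initial value $\theta(0)$ is standard Gaussian. We assume $\sigma\in C^3_b(\R)$, meaning that $\dot\sigma,\ddot\sigma,\dddot\sigma$ are continuous and bounded. The function $\sigma$ itself may be unbounded.

All limits are taken as $\min(n_1,\dots,n_{L-1})\to\infty$, everything else being fixed. This implies the sequential limit $n_1\to\infty,\dots,n_{L-1}\to\infty$ of \citet{jgh}: if an error is at most $\varepsilon$ whenever all the widths are large, then so is its iterated upper limit.

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean (Frobenius) norm and inner product of tensors, and $\|\cdot\|$ for the operator norm. For a function $u$ of $\theta$, we write $\nabla^r u$ for the tensor of its $r$-th derivatives, $\Delta u=\Tr\nabla^2u$ for its Laplacian and $Ru=\langle\theta,\nabla u\rangle$ for its radial derivative. We use the following asymptotic notation.
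\begin{itemize}
\item $u=O(1)$ if, for each $p\geq1$, $\E|u(\theta(0))|^p$ is bounded uniformly in the widths.
\item $u=o(1)$ if moreover $|u(\theta(0))|\to0$ in probability, hence in every $L^p$, $p<\infty$.
\item $A(t)\approx B(t)$ if $\sup_{t\in[0,T]}|A(t)-B(t)|\to0$ in probability, for a fixed, arbitrary $T<\infty$.
\end{itemize}
The symbols $O(1)$ and $o(1)$ refer \emph{only to the initialization}. By H\"older's inequality, $O(1)O(1)=O(1)$ and $O(1)o(1)=o(1)$.

\subsection{Functional viewpoint}

Fix inputs $x_1,\dots,x_N$. The outputs and their Laplacians form two vectors $Y,G\in\R^{Nn_L}$,
\[
Y_{im}=z^{(L)}_m(x_i),\qquad G_{im}=\Delta Y_{im},
\]
with Jacobians $\DD Y$ and $\DD G$. We abbreviate pairs $(i,m)$ by $\mu,\nu$. The cost is a $C^2$ function $C:\R^{Nn_L}\to\R$, with gradient $\nabla C$ and Hessian $\HH C$ in its own variable. The usual case is $C(Y)=\frac1N\sum_ic_i(Y_i)$ with convex $c_i$, but we use neither this form nor convexity. Training is the flow
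\[
\partial_t\theta=-\nabla\LL(\theta),\qquad \LL=C\circ Y,
\]
and we write $u(t)$ for $u(\theta(t))$.

\begin{defn}
The cost has \emph{bounded gradients over sublevel sets} (BGOSS) if, for each $a\in\R$, the gradient $\nabla C$ is bounded on $\{C\leq a\}$.
\end{defn}

\subsection{The Neural Tangent Kernel and its companions}

Each layer carries six kernels. For the first layer,
\[
\Sigma(x,x')=\Theta(x,x')=\tfrac1{n_0}x^Tx'+\beta^2,\qquad \Phi=\Xi=\Lambda=\Upsilon=0.
\]
Given the kernels of a layer, let $(z,g)$ be a centered Gaussian process with
\begin{equation}\label{eq:cov}
\E[zz']=\Sigma,\qquad \E[gz']=\Phi,\qquad \E[gg']=\Xi.
\end{equation}
Here and below, unprimed quantities are evaluated at $x$, primed ones at $x'$, and kernels without arguments at $(x,x')$. Set $\dot\Sigma=\E[\dot\sigma(z)\dot\sigma(z')]$, $\ddot\Sigma=\E[\ddot\sigma(z)\ddot\sigma(z')]$ and
\begin{equation}\label{eq:psi}
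\psi=\dot\sigma(z)g+\ddot\sigma(z)\Theta(x,x),\qquad
\chi=\ddot\sigma(z)g+\dddot\sigma(z)\Theta(x,x).
\end{equation}
The kernels of the next layer are
\begin{equation}\label{eq:rec}
\begin{aligned}
\Sigma^+&=\E[\sigma(z)\sigma(z')]+\beta^2, &\qquad \Theta^+&=\dot\Sigma\,\Theta+\Sigma^+,\\
\Phi^+&=\E[\psi\,\sigma(z')], & \Lambda^+&=\dot\Sigma\,\Lambda+\E[\chi\,\dot\sigma(z')]\,\Theta+\Phi^+,\\
\Xi^+&=\E[\psi\,\psi'], & \Upsilon^+&=\dot\Sigma\,\Upsilon+\ddot\Sigma\,\Theta^2+2\dot\Sigma\,\Theta.
\end{aligned}
\end{equation}
The kernel $\Theta$ is the limiting NTK, and the others are those of \citet[Appendix C]{jgh}.\footnote{They also expand some of these expectations by Gaussian integration by parts, which we do not need. In the last term of their expanded formula for $\Lambda$, the factor $\dot\sigma(\alpha')$ should read $\sigma(\alpha')$, as it does in their unexpanded formula.}

\subsection{Gram Matrices}

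For a kernel $\mathcal K$ of the last layer, let $\tilde{\mathcal K}_{im,i'm'}=\delta_{mm'}\mathcal K(x_i,x_{i'})$. The finite-width counterparts of $\tilde\Theta,\tilde\Lambda,\tilde\Upsilon$ are the following functions of $\theta$:
\[
\hat\Theta=\DD Y(\DD Y)^T,\qquad \hat\Lambda=\DD G(\DD Y)^T,\qquad
\hat\Upsilon_{\mu\nu}=\langle\nabla^2Y_\mu,\nabla^2Y_\nu\rangle.
\]

\section{Main Theorems}

\subsection{Hessian as $I+S$}

By the chain rule, the Hessian $H=\nabla^2\LL$ equals $I+S$, where
\[
I=(\DD Y)^T\,\HH C(Y)\,\DD Y,\qquad S=\sum_\mu\partial_\mu C(Y)\,\nabla^2Y_\mu .
\]
The following result contains Theorem 1 of \citet{jgh}, which assumes $\sigma\in C_b^4(\R)$ and the sequential limit.

\begin{thm}\label{thm:main}
Let $\sigma\in C_b^3(\R)$, let $C$ have BGOSS, and let $\min(n_1,\dots,n_{L-1})\to\infty$. Then $(Y(0),G(0))$ converges in law to a centered Gaussian pair with
\[
\E[YY^T]=\tilde\Sigma,\qquad \E[GY^T]=\tilde\Phi,\qquad \E[GG^T]=\tilde\Xi .
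\]
The flow exists on $[0,T]$ with probability tending to one, and $(Y(t),G(t))\approx(\bar Y(t),\bar G(t))$, where
\begin{equation}\label{eq:ode}
\partial_t\bar Y=-\tilde\Theta\nabla C(\bar Y),\qquad
\partial_t\bar G=-\tilde\Lambda\nabla C(\bar Y),\qquad
(\bar Y(0),\bar G(0))=(Y(0),G(0)).
\end{equation}
For every $k\geq1$,
\[
\Tr\big(H(t)^k\big)\approx\Tr\big(I(t)^k\big)+\Tr\big(S(t)^k\big),
\]
and the moments of $I$ and $S$ satisfy:
\begin{itemize}
\item $\Tr(I(t)^k)\approx\Tr\big((\HH C(\bar Y(t))\tilde\Theta)^k\big)$ for $k\geq1$;
\item $\Tr(S(t))\approx\bar G(t)^T\nabla C(\bar Y(t))$;
\item $\Tr(S(t)^2)\approx\nabla C(\bar Y(t))^T\,\tilde\Upsilon\,\nabla C(\bar Y(t))$;
\item $\Tr(S(t)^k)\approx0$ for $k\geq3$.
\end{itemize}
\end{thm}

\begin{proof}
The Gaussian limit is Proposition \ref{prop:init}(b). When $C$ has compact support, the remaining statements are Propositions \ref{prop:transfer}--\ref{prop:moments} below. We reduce the general case to this one.

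The matrix $\tilde\Theta$ is positive semi-definite, being the limit of $\hat\Theta(0)$, so $C(\bar Y(t))$ is non-increasing. By BGOSS, an upper bound on $C(Y(0))$ gives an upper bound on the speed of $\bar Y$, and \eqref{eq:ode} has a solution for all $t\geq0$. Since $Y(0)$ is tight, for each $\varepsilon>0$ there is a $\rho$ such that $\sup_{t\leq T}|\bar Y(t)|\leq\rho$ with probability at least $1-\varepsilon$, for all widths.

Multiply $C$ by a smooth, compactly supported function equal to $1$ on the ball of radius $\rho+2$. On the event above, this leaves $(\bar Y,\bar G)$ unchanged up to time $T$. By the compactly supported case, with probability at least $1-2\varepsilon$ for large widths, the outputs trained with the modified cost moreover stay in the ball of radius $\rho+1$. By uniqueness, the two costs then give the same $\theta(t)$, $I(t)$ and $S(t)$ on $[0,T]$. Since $\varepsilon$ is arbitrary, the theorem follows.
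\end{proof}

The solution of \eqref{eq:ode} depends continuously on its starting point. The moments therefore converge jointly in law, as processes on $[0,T]$, to the same expressions with \eqref{eq:ode} started from the Gaussian pair. For $C=\frac1N\sum_ic_i$, expanding the trace gives, with $i_{k+1}=i_1$,
\[
\Tr\big((\HH C(\bar Y)\tilde\Theta)^k\big)=\frac1{N^k}\sum_{i_1,\dots,i_k=1}^N\Tr\prod_{r=1}^kc''_{i_r}(\bar Y_{i_r})\,\Theta(x_{i_r},x_{i_{r+1}}).
\]

\subsection{From Initialization to Training}

The first proposition collects everything we use about the architecture.

\begin{prop}[proved in Appendix \ref{app:init}]\label{prop:init}
Fix a layer $1\leq\ell\leq L$, with kernels $\Sigma,\Phi,\Xi,\Theta,\Lambda,\Upsilon$. For fixed neurons $m,m'$ and data points $x,x'$, write $z=z_m^{(\ell)}(x)$ and $z'=z_{m'}^{(\ell)}(x')$. At initialization:
\begin{enumerate}
\item[(a)] $z$, $Rz$, $\Delta z$, $\nabla\Delta z$, $\nabla z$, $\nabla^2z$ and $\nabla^3z$ are $O(1)$.
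\item[(b)] Any fixed number of the vectors $X_m=\big(z^{(\ell)}_m(x_i),\Delta z^{(\ell)}_m(x_i),Rz^{(\ell)}_m(x_i)\big)_{i\leq N}$ converge jointly in law to independent copies of a centered Gaussian vector $X$. The first two components of $X$ have the covariances \eqref{eq:cov}.
\item[(c)] Up to errors $o(1)$,
\[
\langle\nabla z,\nabla z'\rangle=\delta_{mm'}\Theta,\qquad
\langle\nabla\Delta z,\nabla z'\rangle=\delta_{mm'}\Lambda,\qquad
\langle\nabla^2z,\nabla^2z'\rangle=\delta_{mm'}\Upsilon .
\]
\item[(d)] $\|\nabla^2z\|=o(1)$.
\end{enumerate}
\end{prop}

The second replaces all stability estimates. It applies to any function of the parameters.

\begin{prop}[proved in Appendix \ref{app:transfer}]\label{prop:transfer}
Let $C$ have compact support. Then the flow exists for all times, and for every continuous $u:\R^P\to\R$ with $u=o(1)$:
\begin{enumerate}
\item[(a)] $\int_0^T|u(t)|\,dt\to0$ in probability;
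\item[(b)] if $u$ is $C^1$ and $\nabla u=O(1)$, then $u(t)\approx0$.
\end{enumerate}
\end{prop}

In (b) the gradient only has to be bounded, not small. Combining the two propositions gives the dynamics.

\begin{prop}\label{prop:dyn}
Let $C$ have compact support. Then
\[
\hat\Theta(t)\approx\tilde\Theta,\qquad \hat\Upsilon(t)\approx\tilde\Upsilon,\qquad \|S(t)\|\approx0,\qquad (Y(t),G(t))\approx(\bar Y(t),\bar G(t)).
\]
\end{prop}

\begin{proof}
By Proposition \ref{prop:init}, the entries of $\hat\Theta-\tilde\Theta$ and of $\hat\Upsilon-\tilde\Upsilon$ are $o(1)$, and so is $\Tr((\nabla^2Y_\mu)^4)\leq\|\nabla^2Y_\mu\|^2|\nabla^2Y_\mu|^2$. By Cauchy--Schwarz, the gradients of these functions are bounded by fixed polynomials in the norms $|\nabla^rY_\nu|$, $r\leq3$, so they are $O(1)$. Proposition \ref{prop:transfer}(b) gives the first three claims, since $\nabla C$ is bounded and $\|A\|^4\leq\Tr(A^4)$ for symmetric $A$.

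The chain rule gives $\partial_tY=-\hat\Theta\nabla C(Y)$ and $\partial_tG=-\hat\Lambda\nabla C(Y)$. As $\nabla C$ is bounded and Lipschitz, the error $\eta=|Y-\bar Y|+|G-\bar G|$ satisfies, for $t\leq T$,
\[
\eta(t)\leq\kappa\int_0^T\big(|\hat\Theta(s)-\tilde\Theta|+|\hat\Lambda(s)-\tilde\Lambda|\big)\,ds+\kappa\int_0^t\eta(s)\,ds,
\]
with $\kappa$ independent of the widths. The first integral tends to zero in probability by Propositions \ref{prop:init}(c) and \ref{prop:transfer}(a). Gr\"onwall's inequality gives $\eta(t)\approx0$.
\end{proof}

\subsection{Mutual Orthogonality of $I$ and $S$}

The two matrices decouple because one has bounded rank and norm, while the other has vanishing operator norm.

\begin{prop}\label{prop:orth}
Let $C$ have compact support. Then $|IS|\approx0$, and $\Tr(H^k)\approx\Tr(I^k)+\Tr(S^k)$ for all $k\geq1$.
\end{prop}

\begin{proof}
The rank of $I$ is at most $Nn_L$, and $\|I\|\leq\|\HH C\|\,\|\hat\Theta\|$ is bounded in probability, uniformly on $[0,T]$. Consider a product of $r\geq1$ factors $I$ and $s\geq1$ factors $S$, in any order. Its rank is at most $Nn_L$, so its Frobenius norm and the absolute value of its trace are at most $Nn_L\|I\|^r\|S\|^s\approx0$. This applies to $IS$ and to each mixed term of $(I+S)^k$.
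\end{proof}

\subsection{The matrices $S$ and $I$}

\begin{prop}\label{prop:moments}
Let $C$ have compact support. Then the moments of $S$ and $I$ are as stated in Theorem \ref{thm:main}.
\end{prop}

\begin{proof}
At every width,
\[
\Tr(S)=G^T\nabla C(Y),\qquad \Tr(S^2)=\nabla C(Y)^T\hat\Upsilon\nabla C(Y),\qquad \Tr(I^k)=\Tr\big((\HH C(Y)\hat\Theta)^k\big),
\]
and $|\Tr(S^k)|\leq\|S\|^{k-2}\Tr(S^2)$ for $k\geq3$. The functions $\nabla C$ and $\HH C$ are bounded and uniformly continuous, and $\sup_{t\leq T}|\bar G(t)|$ is bounded in probability. The claims now follow from Proposition \ref{prop:dyn}.
\end{proof}

\subsection{Mean-field Limit}

Let all hidden layers have width $w$. In the mean-field scaling, the relevant matrix is $H_w=w\nabla^2\big[C(Y/\sqrt w)\big]$. \citet[Section 3.3]{jgh} obtained its first two moments at initialization, conditionally on their theorem being valid for equal widths. That condition can now be removed.

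\begin{cor}
Let $v=\nabla C(0)$. At initialization, as $w\to\infty$, $w^{-1/2}\Tr(H_w)\to\mathcal N(0,v^T\tilde\Xi v)$ in law and $w^{-1}\Tr(H_w^2)\to v^T\tilde\Upsilon v$ in probability.
\end{cor}

\begin{proof}
We have $w^{-1/2}H_w=w^{-1/2}I+S$, where the derivatives of $C$ are now evaluated at $Y/\sqrt w$, which tends to $0$. The trace and the Frobenius norm of $I$ are bounded in probability, while $\Tr(S)=G^T\nabla C$ and $\Tr(S^2)=\nabla C^T\hat\Upsilon\nabla C$. Proposition \ref{prop:init} gives the limits.
\end{proof}

\section{Conclusion}

The moments of the Hessian throughout training follow from one computation at initialization and one change of measure. The same change of measure applies to any function of the parameters that concentrates at initialization with bounded moments. The argument uses continuous time, a Gaussian initialization and a finite time horizon, as does the original theorem, and we have not tried to extract rates of convergence from it.

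\appendix

\section{Preliminaries}

Let $W_{jm}$ be independent standard Gaussian variables. For tensors $U_1,\dots,U_n$ of the same shape, put
\[
[U]_j=\frac1{\sqrt n}\sum_{m=1}^nW_{jm}U_m .
\]
We write $\av_m$ and $\av_{m,m'}$ for averages over the $n$ indices and over the $n^2$ pairs. The following facts are standard; the third is the simplest case of the non-commutative Khintchine inequality.

\begin{lem}\label{lem:gauss}
For deterministic $U_m$ and $V_m$:
\begin{enumerate}
\item[(i)] $\E|[U]_j|^p\leq\kappa_p\av_m|U_m|^p$ for $p\geq2$, where $\kappa_p$ depends only on $p$.
\item[(ii)] $\langle[U]_j,[V]_{j'}\rangle$ has mean $\delta_{jj'}\av_m\langle U_m,V_m\rangle$ and variance at most $2\av_{m,m'}\langle U_m,V_{m'}\rangle^2$.
\item[(iii)] If the $U_m$ are symmetric matrices, then $\E\|[U]_j\|^4\leq3\av_{m,m'}|U_mU_{m'}|^2$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Diagonalizing the covariance shows that $|[U]_j|^2$ has the law of $\sum_r\lambda_r\xi_r^2$, with standard Gaussian $\xi_r$, $\lambda_r\geq0$ and $\sum_r\lambda_r=\av_m|U_m|^2$. Apply the triangle inequality in $L^{p/2}$, then Jensen's inequality.

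(ii) The mean is immediate. With $A_{mm'}=\langle U_m,V_{m'}\rangle$, Wick's formula gives the variance $\av_{m,m'}(A_{mm'}^2+\delta_{jj'}A_{mm'}A_{m'm})$.

(iii) Wick's formula gives $\E\Tr([U]_j^4)=\av_{m,m'}\big(2|U_mU_{m'}|^2+\Tr((U_mU_{m'})^2)\big)$, and $\Tr(A^2)\leq|A|^2$ for every square matrix $A$.
\end{proof}

We next differentiate one layer. Fix $1\leq\ell<L$ and an input $x$. Write $n=n_\ell$, $W=W^{(\ell)}$, $b=b^{(\ell)}$, $z_m=z^{(\ell)}_m(x)$ and $a_m=\sigma(z_m)$. Omitting the index $m$ and the argument $z_m$ of $\dot\sigma,\ddot\sigma,\dddot\sigma$, the chain rule gives
\begin{equation}\label{eq:chain}
\begin{gathered}
\nabla a=\dot\sigma\,\nabla z,\qquad Ra=\dot\sigma\,Rz,\qquad
\nabla^2a=\dot\sigma\,\nabla^2z+\ddot\sigma\,\nabla z\nabla z^T,\qquad
\Delta a=\dot\sigma\,\Delta z+\ddot\sigma\,|\nabla z|^2,\\
\nabla\Delta a=\dot\sigma\,\nabla\Delta z+\big(\ddot\sigma\,\Delta z+\dddot\sigma\,|\nabla z|^2\big)\nabla z+2\ddot\sigma\,(\nabla^2z)\nabla z .
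\end{gathered}
\end{equation}
The next pre-activation $z_j^+=z_j^{(\ell+1)}(x)$ is linear in $(W,b)$, and the $a_m$ depend only on the parameters of the lower layers. Hence
\begin{equation}\label{eq:values}
z_j^+=[a]_j+\beta b_j,\qquad \Delta z_j^+=[\Delta a]_j,\qquad Rz_j^+=[a+Ra]_j+\beta b_j .
\end{equation}
If $e_{jm},e_j\in\R^P$ are the coordinate vectors of $W_{jm}$ and $b_j$, then also
\begin{equation}\label{eq:grads}
\begin{aligned}
\nabla z_j^+&=[\nabla a]_j+n^{-1/2}\textstyle\sum_ma_me_{jm}+\beta e_j,\\
\nabla\Delta z_j^+&=[\nabla\Delta a]_j+n^{-1/2}\textstyle\sum_m(\Delta a_m)e_{jm},\\
\nabla^2z_j^+&=[\nabla^2a]_j+B_j+B_j^T,\qquad B_j=n^{-1/2}\textstyle\sum_m\nabla a_m\,e_{jm}^T .
\end{aligned}
\end{equation}

\section{The Network at Initialization}\label{app:init}

\begin{proof}[Proof of Proposition \ref{prop:init}]
In the first layer, $z$ is a linear form in $\theta$, so $Rz=z$ and the higher derivatives vanish. Moreover $\E[zz']=\langle\nabla z,\nabla z'\rangle=\delta_{mm'}\Sigma$. This proves the case $\ell=1$. We now assume (a)--(d) for a layer $\ell<L$ and prove them for the next one. Lemma \ref{lem:gauss} is always applied conditionally on the lower layers.

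\emph{Averages over neurons.} Relabelling the neurons of layer $\ell$ permutes the coordinates of $\theta$. This preserves the Gaussian law, $\Delta$, $R$, and all norms and inner products. The law of each scalar $s_m$ below is therefore independent of $m$, and the law of each scalar $s_{mm'}$ depends only on whether $m=m'$. This has two consequences:
\begin{align}
s_{11}=O(1),\quad s_{12}=o(1)\quad&\Longrightarrow\quad\av_{m,m'}s_{mm'}=o(1),\label{eq:off}\\
s_m=\varphi(X_m)+o(1)\quad&\Longrightarrow\quad\av_ms_m=\E\varphi(X)+o(1),\label{eq:lln}
\end{align}
for any continuous $\varphi$ of polynomial growth. The first is the triangle inequality in $L^p$, since the diagonal has weight $1/n$. For the second, the triangle inequality disposes of the errors, and we may assume $\E\varphi(X)=0$. Then (a) and (b) give
\[
\E\big(\av_m\varphi(X_m)\big)^2=\tfrac1n\E\big[\varphi(X_1)^2\big]+\big(1-\tfrac1n\big)\E\big[\varphi(X_1)\varphi(X_2)\big]\to0 .
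\]

\emph{Proof of (a).} The function $\sigma$ grows at most linearly, and $|\nabla^3a|\leq\kappa\big(|\nabla^3z|+|\nabla^2z||\nabla z|+|\nabla z|^3\big)$. Together with \eqref{eq:chain}, this shows that (a) holds with $a_m$ in place of $z$. It passes to $z_j^+$ by Lemma \ref{lem:gauss}(i), using \eqref{eq:values}, \eqref{eq:grads}, the orthonormality of the $e_{jm}$, and the identity
\[
|\nabla^3z_j^+|^2=|[\nabla^3a]_j|^2+3\av_m|\nabla^2a_m|^2 .
\]

\emph{Proof of (b).} By \eqref{eq:values}, the vectors $X_j^+$ of the next layer are conditionally independent and centered Gaussian, with a common covariance. Up to an additive $\beta^2$, each entry of this covariance is the average over $m$ of a product of two of $a_m$, $\Delta a_m$, $a_m+Ra_m$, taken at two data points. Define $\psi$ and $\chi$ by \eqref{eq:psi} with $g=\Delta z$. By \eqref{eq:chain} and (c),
\[
a=\sigma(z),\qquad \Delta a=\psi+o(1),\qquad Ra=\dot\sigma(z)Rz .
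\]
By \eqref{eq:lln}, the conditional covariance converges in probability to a constant matrix. Its entries for the first two components are $\Sigma^+,\Phi^+,\Xi^+$. Bounded convergence of the conditional characteristic functions gives (b).

\emph{Proof of (c).} Let $a=\sigma(z)$ and $a'=\sigma(z')$, and take inner products in \eqref{eq:chain}. By (d), every term in which a Hessian is evaluated on two gradients is $o(1)$. So (c) gives, up to errors $o(1)$,
\begin{equation}\label{eq:three}
\begin{aligned}
\langle\nabla a,\nabla a'\rangle&=\delta_{mm'}\,\dot\sigma(z)\dot\sigma(z')\Theta,\\
\langle\nabla\Delta a,\nabla a'\rangle&=\delta_{mm'}\big(\dot\sigma(z)\dot\sigma(z')\Lambda+\chi\,\dot\sigma(z')\Theta\big),\\
\langle\nabla^2a,\nabla^2a'\rangle&=\delta_{mm'}\big(\dot\sigma(z)\dot\sigma(z')\Upsilon+\ddot\sigma(z)\ddot\sigma(z')\Theta^2\big).
\end{aligned}
\end{equation}
In each of the three cases, the conditional variance in Lemma \ref{lem:gauss}(ii) is $o(1)$ by \eqref{eq:off}, and the conditional mean converges by \eqref{eq:lln}. The corresponding inner products of the brackets in \eqref{eq:grads} thus tend to $\delta_{jj'}$ times
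\[
\dot\Sigma\,\Theta,\qquad \dot\Sigma\,\Lambda+\E[\chi\,\dot\sigma(z')]\,\Theta,\qquad \dot\Sigma\,\Upsilon+\ddot\Sigma\,\Theta^2 ,
\]
where the expectations are under the Gaussian law \eqref{eq:cov}. The other terms of \eqref{eq:grads} are supported on coordinates that involve $W_{j\cdot}$ or $b_j$. They are orthogonal to all the brackets, and to their counterparts for $j'\neq j$. For $j=j'$ they contribute, by \eqref{eq:lln},
\[
\av_ma_ma'_m+\beta^2\to\Sigma^+,\qquad
\av_m(\Delta a_m)a'_m\to\Phi^+,\qquad
2\av_m\langle\nabla a_m,\nabla a'_m\rangle\to2\dot\Sigma\,\Theta .
\]
Adding the last two displays gives $\Theta^+,\Lambda^+,\Upsilon^+$, as defined in \eqref{eq:rec}.

\emph{Proof of (d).} Expand the matrix product $\nabla^2a_1\nabla^2a_2$ into four terms by \eqref{eq:chain}. Three of them contain a factor $\nabla^2z_1$ or $\nabla^2z_2$, and are $o(1)$ by (d) and the inequality $|AB|\leq\min(\|A\||B|,|A|\|B\|)$. The fourth contains the factor $\langle\nabla z_1,\nabla z_2\rangle=o(1)$. Hence $|\nabla^2a_1\nabla^2a_2|=o(1)$, and Lemma \ref{lem:gauss}(iii) with \eqref{eq:off} gives $\|[\nabla^2a]_j\|=o(1)$. Finally, by \eqref{eq:three} and \eqref{eq:off},
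\[
\|B_j\|^4\leq|B_j^TB_j|^2=\av_{m,m'}\langle\nabla a_m,\nabla a_{m'}\rangle^2=o(1).
\]
The last line of \eqref{eq:grads} now gives $\|\nabla^2z_j^+\|=o(1)$.
\end{proof}

\section{The Change of Measure}\label{app:transfer}

\begin{proof}[Proof of Proposition \ref{prop:transfer}]
Since $\partial_t\LL=-|\partial_t\theta|^2$, Cauchy--Schwarz gives $|\theta(t)-\theta(0)|^2\leq2|t|\sup|C|$. The flow of the $C^1$ field $-\nabla\LL$ therefore exists for all $t\in\R$, and $\theta(0)\mapsto\theta(t)$ is a $C^1$ diffeomorphism of $\R^P$. By Liouville's formula, its Jacobian determinant is $\exp(-\int_0^t\Delta\LL(s)\,ds)$. The standard Gaussian density $\gamma$ satisfies $\partial_t\log\gamma(\theta(t))=R\LL(t)$. Changing variables in $\int v\,\gamma\,d\theta$ thus gives, for every measurable $v:\R^P\to[0,\infty)$,
\begin{equation}\label{eq:liouville}
\E\Big[v(t)\exp\Big(-\int_0^th(s)\,ds\Big)\Big]=\E[v(0)],\qquad h=\Delta\LL-R\LL .
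\end{equation}
By the chain rule, $h=\Tr(\HH C(Y)\hat\Theta)+\nabla C(Y)^T(G-RY)$. For a constant $\kappa$ depending only on $C$, we have
\[
h\leq Z:=\kappa\big(|\hat\Theta|+|G-RY|\big).
\]
By Proposition \ref{prop:init}, $Z=O(1)$ and $Z(0)$ converges in law to $Z_\infty=\kappa(|\tilde\Theta|+|\xi|)$, where $\xi$ is a Gaussian vector in $\R^{Nn_L}$.

Fix $K>0$, and let $\tau\in(0,\infty]$ be the first time at which $\int_0^tZ(s)\,ds=KT+1$. For $t\leq\tau$, the exponential in \eqref{eq:liouville} is at least $e^{-KT-1}$. Integrating over $t$,
\begin{equation}\label{eq:stopped}
\E\int_0^{\min(T,\tau)}v(t)\,dt\leq Te^{KT+1}\,\E[v(0)].
\end{equation}
If $\tau\leq T$, then $\int_0^\tau(Z(t)-K)_+\,dt\geq KT+1-K\tau\geq1$. Applying \eqref{eq:stopped} and Markov's inequality to $v=(Z-K)_+$ and to $v=|u|$, we get for every $\varepsilon>0$
\[
\PP\Big(\int_0^T|u(t)|\,dt>\varepsilon\Big)\leq Te^{KT+1}\Big(\E(Z(0)-K)_++\frac{\E|u(0)|}{\varepsilon}\Big).
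\]
As the widths grow, uniform integrability shows that the right side tends to
\[
Te^{KT+1}\,\E(Z_\infty-K)_+\leq Te^{1-K}\,\E\,e^{(T+1)Z_\infty},
\]
where we used $s_+\leq e^{(T+1)s}$. The last expectation is finite because $\xi$ is Gaussian. Letting $K\to\infty$ proves (a).

For (b), differentiating $u^2$ along the flow gives
\[
\sup_{t\in[0,T]}u(t)^2\leq u(0)^2+2\int_0^T\big(|u|\,|\nabla u|\,|\nabla\LL|\big)(t)\,dt .
\]
Since $|\nabla\LL|\leq|\DD Y|\sup|\nabla C|=O(1)$, the function $|u|\,|\nabla u|\,|\nabla\LL|$ is $o(1)$. By (a), the right side tends to zero in probability.
\end{proof}

\end{document}
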